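# A Universal Floor on the Error Probability of Deceptive Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the deceptive exploration problem of Vurankaya et al. (2025). An agent looks for the arm with the best private mean, while staying at every step within Kullback-Leibler (KL) divergence $\epsilon$ of Thompson Sampling on the public rewards. That work optimizes the decay of the posterior error along typical runs, and its exponent grows without bound with the private gaps. We show that the probability of returning a wrong arm obeys a different law. After $T$ steps, every strategy has worst-case error at least $\exp(-(2+o(1))\sqrt{\epsilon T})$, however large the private gap and however small the noise. The constant 2 is best possible for every number of arms. We then determine the optimal exponent exactly for two arms, within a factor of 32 for all parameters, and exactly for any number of arms as the noise vanishes. In this last regime, the optimum is attained by a rule that boosts the cheapest arm and ignores the private rewards until the end.

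## 1 Introduction

An agent that hides its exploration cannot pull whichever arm it wants. It can only make a pull somewhat more likely and then wait. Its sample sizes are therefore random, and it may fail because the samples it needs never arrive.

We study this failure in the model of Vurankaya et al. (2025). They show that an agent who keeps boosting a publicly suboptimal arm obtains $\Theta(\sqrt T)$ pulls almost surely. Inserting these typical counts into the posterior error, they derive a maximin problem for the best exponent. We ask how small the probability of an actual mistake can be made, over all strategies that respect their constraint.

The obstruction has a short informal description. With probability about $e^{-\ell}$, the first public reward of an arm is so poor that Thompson Sampling gives the arm probability $e^{-\ell}$. The KL budget raises this only to about $\epsilon/\ell$. The arm is then never pulled again with probability about $e^{-\epsilon T/\ell}$. Taking $\ell=\sqrt{\epsilon T}$, the agent ends with a single private sample of that arm with probability about $e^{-2\sqrt{\epsilon T}}$. Neither the gaps nor the noise level appear in this expression.

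We measure exponents in units of $\sqrt{\epsilon T}$. Theorem 1 bounds the error exponent by an explicit number below 2 that does not depend on the noise. Theorem 2 gives the exact exponent for two arms. It is strictly smaller than the posterior exponent on every instance, and the ratio is unbounded. Theorem 3 gives the exponent up to universal constants for any number of arms. Theorem 4 shows that the bound of Theorem 1 is attained as the private gap becomes large relative to the noise.

**Related Work.** The closest work is Vurankaya et al. (2025). The model, the idea of boosting, the estimate $\epsilon/\log(1/p)$ for a boosted probability, and the comparison with geometric waiting times are theirs. We know of no earlier bound on the misidentification probability in this model. Chang and Bloch (2023) obtain square-root exponents for covert testing and identification when the adversary does not see the actions. Their exponents are proportional to divergences between the agent's observation laws, so they grow with the gaps.

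For unconstrained Gaussian bandits with fixed sampling proportions, the error exponent (Glynn and Juneja, 2004) equals the posterior exponent (Russo, 2020). Learning the proportions has a cost. No algorithm matches the best static exponent on every instance when there are many arms (Degenne, 2023; see also Goldberger, 2026), and tracking a rate-optimal allocation need not deliver its rate (Li and Wan, 2026). The loss found here has another cause, since it occurs with two arms, where there is no allocation to learn.

Fan and Glynn (2021) show by a change of measure that poor early rewards give optimized bandit algorithms, including Thompson Sampling, a heavy regret tail. We borrow this mechanism. In our problem the agent works against it, the starved arm need not be publicly optimal, and rewards and waiting times deviate together. Our other tools are standard: Le Cam's two-point method, the cycle lemma (Dvoretzky and Motzkin, 1947), exponential clocks, and the block approximation used for sample-path large deviations (Dembo and Zeitouni, 1998).

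## 2 Preliminaries

**Notation.** Throughout,
$$L=\sqrt{\epsilon T}.$$
Asymptotic notation refers to $T\to\infty$ with the other parameters fixed, and is uniform over strategies. We write $d_{KL}$ for the KL divergence and $\bar\Phi$ for the standard normal tail, which satisfies
$$e^{-(z+1)^2/2-1}\le\bar\Phi(z)\le e^{-z^2/2}\qquad(z\ge0).\tag{1}$$

### 2.1 Multi-armed Bandits

There are $K\ge2$ arms. We measure rewards in units of their common standard deviation $\sigma$, so reducing the noise scales all means up. The $k$-th pull of arm $a$ returns a public reward $X_{a,k}\sim\mathcal N(\mu_a,1)$ and a private reward $Y_{a,k}\sim\mathcal N(\theta_a,1)$. All these variables are independent. We regard the tables $X$ and $Y$, with $k\le T+1$, as drawn in advance.

Arm 1 is the unique best public arm. Let $\Delta_a=\mu_1-\mu_a$, $\Delta_{\max}=\max_a\Delta_a$ and $\|\Delta\|^2=\sum_a\Delta_a^2$. The *deficit*
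$$S_{a,k}=\sum_{j\le k}(\mu_1-X_{a,j})$$
is a Gaussian random walk with drift $\Delta_a$.

Each arm is pulled once to make the posterior proper, and rounds $t=1,\dots,T$ follow. Before round $t$, arm $a$ has count $N_{a,t}$ and empirical public mean $\hat\mu_{a,t}$. After round $T$, it has count $N_a$ and empirical private mean $\hat\theta_a$.

### 2.2 Thompson Sampling

With a flat prior, the reference probability of arm $a$ is
$$p_{a,t}=\mathbb P(Z_a=\max_bZ_b),$$
where the $Z_b\sim\mathcal N(\hat\mu_{b,t},1/N_{b,t})$ are independent.

### 2.3 Best Arm Identification

Let $a^*$ be the best private arm. If the counts are independent of $Y$, then for $b\ne a^*$,
$$\mathbb P(\hat\theta_b\ge\hat\theta_{a^*}\mid N_{a^*},N_b)\le\exp\Big(-\frac{(\theta_{a^*}-\theta_b)^2}{2(1/N_{a^*}+1/N_b)}\Big).\tag{2}$$

Let $p_T^*$ be the final posterior probability that $a^*$ is best. Vurankaya et al. (2025) study the decay of $1-p_T^*$ along typical runs. For two arms with private gap $d$, their Theorem 1 gives $N_2\sim2L/\Delta_2$. Hence $1-p_T^*$ has exponent $d^2/\Delta_2$ in units of $L$, which we call the *posterior exponent*. (Their displayed exponent omits a factor $1/2$. We compare against the smaller, corrected value.)

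## 3 Problem Statement

A *strategy* chooses in each round a distribution $\pi_t$ over the arms, as a function of the full history, subject to
$$d_{KL}(\pi_t,p_t)\le\epsilon.$$
After round $T$ it recommends an arm $\hat a$. For $d>0$, let $\Theta_d$ be the set of private mean vectors whose best arm leads all others by at least $d$.

**Problem.** Let
$$\mathrm{err}_T=\inf_{\text{strategies}}\ \sup_{\theta\in\Theta_d}\mathbb P_\theta(\hat a\ne a^*),$$
where the strategy may depend on $T$, $\mu$ and $d$. Determine
$$\underline E=\liminf_{T\to\infty}\frac{-\log\mathrm{err}_T}{L},\qquad \overline E=\limsup_{T\to\infty}\frac{-\log\mathrm{err}_T}{L}.$$

**Remark:** *The supremum excludes strategies that succeed by guessing the answer. For the empirical best arm and for $\mathbb E[1-p_T^*]$, we also prove lower bounds at each fixed $\theta$. None of this contradicts the almost sure results of Vurankaya et al. (2025). It shows that the error probability is governed by runs that those results discard.*

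## 4 Characterizing the Achievable Error Probability Under a KL Constraint

In this section we ask: *how likely is it that the agent runs short of samples, whatever it does?* All proofs are in the appendix.

The first lemma says that unlikely arms share one linear budget.

**Lemma 1.** *Let $d_{KL}(\pi,p)\le\epsilon$ and $h,z_1,\dots,z_K\ge0$. Suppose $p_a\le e^{-z_a-h}$ whenever $z_a>0$. Then $\sum_a\pi_az_a\le\epsilon+Ke^{-h}$.*

Once arm 1 has been pulled many times, an arm with $k$ pulls has $\log(1/p_{a,t})\approx S_{a,k}^2/(2k)$. We describe the path of its deficit on the scale $L$.

**Definition 1.** A *profile* is a continuous piecewise linear function $y:[0,u]\to\mathbb R$ with $y(0)=0$. It is *positive* if $y>0$ on $(0,u]$. We set
$$g_y(s)=\frac{y(s)^2}{2s},\qquad J_\Delta(y)=\frac12\int_0^u(y'(s)-\Delta)^2\,ds.$$

**Lemma 2.** *Fix positive profiles $y_a$ on $[0,u_a]$ for $a\ne1$, and $0<\delta<\min_au_a$. Let $J=\sum_{a\ne1}J_{\Delta_a}(y_a)$ and $t_0=\lceil L^{3/2}\rceil$. There is an event $F$, determined by $X$ and the first $t_0$ actions, such that $\mathbb P(F\mid Y)\ge e^{-JL-o(L)}$ for every strategy and every $Y$. On $F$, the first $t_0$ rounds all pull arm 1, and every later round satisfies*
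$$\sum_{a\ne1}\pi_{a,t}\,g_{y_a}(N_{a,t}/L)\,\mathbf 1\{\delta L\le N_{a,t}\le u_aL\}\le(1+o(1))\frac{\epsilon}{L}.\tag{3}$$

Lemma 2 lets us stall two arms at once while their private means appear in the wrong order. To state the result, set $f_a(0)=0$ and, for $x>0$,
$$f_a(x)=\frac{x^2}{x^2+\Delta_a^2},\qquad G_{ab}(x)=\min_{0\le z\le x}\big[f_a(z)+f_b(x-z)\big].$$
Define
$$G_d=\min_{a\ne b}G_{ab}(d),\qquad G(\theta)=\min_{b\ne a^*}G_{a^*b}(\theta_{a^*}-\theta_b).$$
Both numbers lie in $(0,1)$. They depend only on ratios of gaps, so they do not change with the noise level.

**Theorem 1.**

*(i) For all $K$, $\mu$, $d$ and $\epsilon$,*
$$\overline E\le2\sqrt{G_d}<2.$$

*(ii) Fix $\theta$ with a unique best arm, and any strategy, even one that depends on $\theta$. Then both $\mathbb P_\theta(\max_b\hat\theta_b>\hat\theta_{a^*})$ and $\mathbb E_\theta[1-p_T^*]$ are at least $\exp(-2\sqrt{G(\theta)}\,L-o(L))$.*

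In the event behind Theorem 1, one long wait uses up the horizon. At moderate noise it can be more likely that all waits are somewhat long. Stretching an exponential wait by a factor $\rho$ has large deviation cost $\psi(\rho)=\rho-1-\log\rho$. This leads to the problem
$$\mathcal E(\Delta,d)=\inf\frac{C}{\sqrt W},\qquad C=\frac{ud^2}2+J_\Delta(y)+\int_0^u\psi(\rho(s))\,ds,\qquad W=\int_0^ug_y(s)\rho(s)\,ds.\tag{4}$$
The infimum is over $u>0$, nonzero profiles $y$ on $[0,u]$, and positive step functions $\rho$. The three terms of $C$ pay for misleading private rewards, poor public rewards and long waits. The quantity $W$ is the time used.

**Theorem 2.** *For every $K$, $\overline E\le\mathcal E(\Delta_{\max},d)$. For $K=2$,*
$$\underline E=\overline E=\mathcal E(\Delta_2,d).$$
*Moreover, for all $\Delta,d>0$,*
$$\max_{0\le x\le d}2\sqrt{\frac{(1-e^{-(d^2-x^2)/2})\,x^2}{x^2+\Delta^2}}\ \le\ \mathcal E(\Delta,d)\ \le\ 2\big(\sqrt{\Delta^2+d^2}-\Delta\big)\ <\ \frac{d^2}{\Delta}.\tag{5}$$

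The typical path, $y(s)=\Delta s$ and $\rho=1$, gives exactly the posterior exponent $d^2/\Delta$ in (4). By (5), it is never the minimizer.

**Theorem 3.** *For all $K$, $\mu$, $d$ and $\epsilon$,*
$$\frac H8\le\underline E\le\overline E\le4H,\qquad H=\min\Big\{1,\ d,\ \frac d{\Delta_{\max}},\ \frac{d^2}{\|\Delta\|}\Big\}.$$

The last term of $H$ is the order predicted by the typical counts. The other three come from rare runs.

## 5 How to Explore Reliably

We now describe the strategies that attain these bounds. Call
$$r_{a,t}=\epsilon+\log(1/p_{a,t})$$
the *price* of arm $a$ in round $t$.

**Characteristics of Reliable Deceptive Exploration.** Fixed boosting proportions are a poor defense against a long wait. Suppose that a schedule, fixed in advance, boosts arm $a\ne1$ in a fraction $w_a$ of the rounds. Its worst-case exponent is then at most $2\sqrt{w_af_a(d)}$ (Appendix A.3). When all suboptimal arms have the same public gap, this falls short of $2\sqrt{G_d}$ by a factor of at least $\sqrt{(K-1)/2}$ for some $a$.

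The remedy is to boost the cheapest arm that still needs samples. Such a rule waits at a high price only when all unfinished arms are expensive. An expensive arm has either been sampled often or had unusually poor public rewards, and both cases limit the probability of an error.

**Deceptive Exploration with a Target Rule.**

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Choose a target $b$ by one of the following rules, fixed for the whole run.
>    - **Least-pulled.** Take an arm with the smallest count.
>    - **Cheapest-first**, with parameter $\kappa>0$. Among arms with count below the quota $\lceil\kappa L\rceil$, take one with the lowest price. If there is none, there is no target.
> 2. If there is a target, force a pull of $b$ with probability $q_t=1-e^{-\epsilon/r_{b,t}}$.
> 3. If no pull was forced, draw the arm from $p_t$.
>
> Recommend an arm with the largest empirical private mean.

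The algorithm is feasible, since convexity gives $d_{KL}(\pi_t,p_t)\le q_t\log(1/p_{b,t})\le\epsilon$. Its counts are independent of $Y$, so (2) applies.

The least-pulled rule needs no knowledge of $T$, $\mu$ or $d$. It attains $\mathcal E(\Delta_2,d)$ in Theorem 2 and $H/8$ in Theorem 3. The cheapest-first rule reaches the bound of Theorem 1.

**Theorem 4.** *Let $\theta\in\Theta_d$ and $0<\eta\le1/2$. The cheapest-first rule has error probability at most $e^{-\beta L+o(L)}$, where*
$$\beta=\min\Big\{\frac{\kappa\eta^2d^2}2,\ \ 2(1-2\eta)\sqrt{G(\theta)}-K\kappa\log\frac1\eta\Big\}.\tag{6}$$
*With $G_d$ in place of $G(\theta)$, the bound is uniform over $\Theta_d$. Consequently:*

*(i) If $d^2\ge8K$ and $\eta=(K/d^2)^{1/3}$, then for every $\mu$,*
$$\Big(1-2\eta\log\frac e\eta\Big)\,2\sqrt{G_d}\le\underline E\le\overline E\le2\sqrt{G_d}.$$
*In particular, for fixed $K$ and $\mu$, both exponents tend to 2 as $d\to\infty$.*

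*(ii) Fix the unnormalized means, take $\kappa=\sigma$, and let $\sigma\to0$. The error exponent of the cheapest-first rule at $\theta$ tends to $2\sqrt{G(\theta)}$.*

The rule in (ii) knows neither $\mu$ nor $\theta$. Yet in the low-noise limit it matches, on every instance, a bound that also holds for sampling rules that know both.

## 6 Numerical Examples

We evaluate the bounds on two arms with public means $(0.6,0.3)$ and private means $(0.2,0.5)$. These are the first two arms of an instance used by Vurankaya et al. (2025). The intervals below follow from (5) and Theorem 1. They are not simulation results.

| Noise $\sigma$ | Posterior exponent | Optimal error exponent lies in |
|---|---|---|
| 1 | 0.3 | [0.17, 0.25] |
| 0.1 | 3 | [1.11, 1.42] |
| 0.01 | 30 | [1.40, 1.42] |

As $\sigma\to0$, the error exponent tends to $\sqrt2$. The horizon needed for a small target error scales as the inverse square of the exponent. At $\sigma=0.01$, the posterior exponent therefore understates that horizon asymptotically by a factor of at least 450.

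## 7 Conclusion

A stepwise KL constraint limits reliability in a way that more informative private rewards cannot repair. As $\alpha\to0$, guaranteeing error $\alpha$ takes at least $(1-o(1))\log^2(1/\alpha)/(4\epsilon)$ rounds, and the constant is attained in the limit of large private gaps.

For $K\ge3$ at moderate noise, we have determined the exponent only within a factor of 32, and the exact constant remains open. Our floor also uses the fact that one Gaussian reward can be arbitrarily poor. Bounded public rewards would need a separate analysis.

# Supplementary Materials

## A Proofs of Technical Results

We use three elementary facts. First, data processing gives, for any event $A$ with $\mathbb Q(A)>0$,
$$\mathbb P(A)\ge\exp\Big(-\frac{d_{KL}(\mathbb Q,\mathbb P)+\log2}{\mathbb Q(A)}\Big).\tag{7}$$

Second, let $Z$ be a sum of $j$ independent nonnegative variables, each with tail at most $Be^{-z}$, where $B\ge1$. Integrating the tails gives, for $L>1$,
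$$\mathbb E\,e^{(1-1/L)Z}\le(BL)^j.\tag{8}$$

Third, Cauchy-Schwarz gives $[(v-\Delta_a)^2+x^2][x^2+\Delta_a^2]\ge v^2x^2$. Hence, for all real $v$ and $x\ge0$,
$$(v-\Delta_a)^2+x^2\ge v^2f_a(x).\tag{9}$$

### A.1 Proof of Lemma 1

By the Donsker-Varadhan inequality,
$$\sum_a\pi_az_a\le d_{KL}(\pi,p)+\log\sum_ap_ae^{z_a}\le\epsilon+\log(1+Ke^{-h})\le\epsilon+Ke^{-h}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $F_0$ be the event that

- $S_{1,m}\le L^{1/10}\sqrt m$ for all $m\le T+1$;
- $S_{a,1}\ge L^{2/5}$ for all $a\ne1$;
- $S_{a,k}\ge Ly_a(k/L)-L^{3/4}$ for all $a\ne1$ and $k\le u_aL$.

Define $\mathbb Q$ by shifting the means of the $X_{a,k}$, for $a\ne1$ and $1\le k\le u_aL$, so that $S_{a,k}$ has mean $Ly_a(k/L)+2L^{2/5}$. A union bound gives $\mathbb Q(F_0)\to1$. Without the term $2L^{2/5}$, Jensen's inequality bounds $d_{KL}(\mathbb Q,\mathbb P)$ by $JL$. That term affects only the first reward of each arm and adds $O(L^{4/5})$. By (7), $\mathbb P(F_0)\ge e^{-JL-o(L)}$.

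Fix any $X\in F_0$ and any $Y$. Suppose that arm $a\ne1$ has count $k$ and arm 1 has count $m$. Then
$$p_{a,t}\le\mathbb P(Z_a\ge Z_1)=\bar\Phi\left(\frac{S_{a,k}/k-S_{1,m}/m}{\sqrt{1/k+1/m}}\right).\tag{10}$$

**The first $t_0$ rounds.** As long as every round has pulled arm 1, we have $k=1$, and (10) gives $p_{a,t}\le\exp(-L^{4/5}/5)$ for large $L$. Apply Lemma 1 with $z_1=0$ and $z_a=h=L^{4/5}/10$ for $a\ne1$. This gives $1-\pi_{1,t}=O(L^{-4/5})$. The first $t_0$ rounds therefore all pull arm 1 with probability at least $e^{-O(L^{7/10})}$. Let $F$ be the intersection of this event with $F_0$.

**Later rounds.** On $F$ we have $m\ge L^{3/2}$ after round $t_0$. For $s=k/L\in[\delta,u_a]$,
$$k/m=O(L^{-1/2}),\qquad S_{1,m}/m\le L^{-13/20},\qquad S_{a,k}/k\ge y_a(s)/s-L^{-1/4}/\delta.$$
Since $y_a(s)/s$ is bounded away from zero on $[\delta,u_a]$, (10) and (1) give
$$\log(1/p_{a,t})\ge(1-O(L^{-1/4}))\,L\,g_{y_a}(s).\tag{11}$$
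Apply Lemma 1 with $h=\log L$. Take $z_a=(1-L^{-1/5})Lg_{y_a}(s)$ for the arms whose counts are in range, and $z_a=0$ for the others. This yields (3). $\blacksquare$

Because $F$ is determined by $X$ and the first $t_0$ actions, each later action still has law $\pi_t$ given $F$, both tables and the past. We use this below without comment.

### A.3 Proof of Theorem 1

We first convert a shortage of samples into an error.

**Lemma 3.** *Let $a\ne b$, $x_a,x_b\ge0$ and $1\le n_a,n_b\le T+1$, with $D=(n_ax_a^2+n_bx_b^2)/2=O(L)$. Suppose that $B=\{N_a\le n_a,\ N_b\le n_b\}$ satisfies $\mathbb P(B\mid Y)\ge q$ for every $Y$.*

*(i) If $x_a+x_b=d$, then $\sup_{\theta\in\Theta_d}\mathbb P_\theta(\hat a\ne a^*)\ge qe^{-D-o(L)}$.*

*(ii) If $x_a+x_b=\theta_a-\theta_b$, then $\mathbb P_\theta(\hat\theta_b>\hat\theta_a)\ge qe^{-D-o(L)}$.*

*Proof.* (i) Let $(\theta_a,\theta_b)=(x_a,-x_b)$ and $(\theta'_a,\theta'_b)=(-x_a,x_b)$, with all other coordinates equal to $-d$. Both vectors lie in $\Theta_d$, and their best arms are $a$ and $b$.

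Let $\tilde Y$ be $Y$ with rows $a$ and $b$ cut at $n_a$ and $n_b$. Runs in $B$ read only $\tilde Y$. So $\mathbb P(B,\hat a\ne a\mid Y)$ and $\mathbb P(B,\hat a=a\mid Y)$ are functions of $\tilde Y$ that do not depend on the private means, and they sum to at least $q$. The laws $P,P'$ of $\tilde Y$ under $\theta,\theta'$ are Gaussians with identity covariance whose means are at distance $2\sqrt{2D}$. Hence
$$\mathbb P_\theta(\hat a\ne a)+\mathbb P_{\theta'}(\hat a=a)\ge q\int\min(dP,dP')=2q\,\bar\Phi(\sqrt{2D}).$$
Now use (1).

(ii) If $n$ real numbers have a positive sum, some cyclic shift of them has all partial sums positive. (Start after the last minimum of the partial sums.) By exchangeability, the first $n_b$ running averages of row $b$ all exceed $\theta_b+x_b$ with probability at least $\bar\Phi(x_b\sqrt{n_b})/n_b$. Independently, the first $n_a$ running averages of row $a$ all lie below $\theta_a-x_a$ with probability at least $\bar\Phi(x_a\sqrt{n_a})/n_a$. The two thresholds are equal, so these events and $B$ imply $\hat\theta_b>\hat\theta_a$. Use (1) again. $\blacksquare$

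**Proof of Theorem 1.** Fix $a\ne b$ and $x>0$. Choose $x_a+x_b=x$ attaining $G=G_{ab}(x)$, which is possible by lower semicontinuity. Call $c\in\{a,b\}$ *active* if $x_c>0$. Arm 1 is not active, because $G<1$ and $f_1=1$ on $(0,\infty)$.

Fix $\lambda>0$. For each active arm $c$, set
$$v_c=\Delta_c+\frac{x_c^2}{\Delta_c},\qquad u_c=\frac{2\lambda}{v_c^2},\qquad y_c(s)=v_cs,\qquad n_c=\lfloor u_cL\rfloor.$$
Direct calculation gives
$$g_{y_c}(u_c)=\lambda,\qquad J_{\Delta_c}(y_c)+\frac{u_cx_c^2}2=\lambda f_c(x_c).\tag{12}$$
Give every other arm $c\ne1$ the profile $\Delta_cs$ on $[0,1]$, which has zero cost. If an arm $c$ of the pair is inactive, set $n_c=T+1$. Apply Lemma 2 with any admissible $\delta$.

On $F$, the event $B$ of Lemma 3 can fail only if, after round $t_0$, an active arm $c$ is pulled while its count equals $n_c$. By (3), the total probability of such a pull in one round is at most $(1+o(1))\epsilon/(\lambda L)$. Since $\epsilon T=L^2$,
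$$\mathbb P(B\mid Y)\ge\exp\big(-(J+1/\lambda)L-o(L)\big).$$
By (12), $JL+D\le\lambda GL$. The lower bounds of Lemma 3 are therefore at least
$$\exp\big(-(\lambda G+1/\lambda)L-o(L)\big).$$
The choice $\lambda=G^{-1/2}$ gives the exponent $2\sqrt G$.

For part (i), take $x=d$ and minimize over the pair. For part (ii), take $a=a^*$ and $x=\theta_{a^*}-\theta_b$, and minimize over $b$. Finally, $\hat\theta_b>\hat\theta_{a^*}$ implies $1-p_T^*\ge1/2$, which gives the bound on $\mathbb E[1-p_T^*]$. $\blacksquare$

**Fixed schedules.** Repeat the argument for the pair $(a,1)$ with $x_a=d$ and $x_1=0$. Boosting another arm scales the probability of $a$ down. By (11), such a round pulls $a$ at count $n_a$ with probability $e^{-\Omega(L)}$. So the term $1/\lambda$ becomes $w_a/\lambda$, and the exponent is at most $2\sqrt{w_af_a(d)}$.

Some $a\ne1$ has $w_a\le1/(K-1)$. If all suboptimal gaps are equal, the inequality $f_a(z)\ge(z/d)^2f_a(d)$ for $z\le d$ gives $G_d\ge f_a(d)/2$. This proves the comparison in Section 5.

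### A.4 Waiting Times of Algorithm 1

Let $\xi_{a,k}$ be independent exponential variables with mean 1, independent of both tables. In a round with target $a$ and $N_{a,t}=k$, add $\epsilon/r_{a,t}$ to a counter attached to $(a,k)$. Force the pull if the counter now exceeds $\xi_{a,k}$. By memorylessness, this realizes Algorithm 1. The counter is never used after a forced pull, so for every $r>0$,
$$\#\{t:\ \text{the target is }a,\ N_{a,t}=k,\ r_{a,t}\le r\}\le1+r\xi_{a,k}/\epsilon.\tag{13}$$

Let $\ell_{a,k}=S_{a,k}^2/(2k)$ and $m_t=\max_b\hat\mu_{b,t}$. Call round $t$ *good* if $m_t\le\mu_1+L^{-1/4}$, and *bad* otherwise.

**Lemma 4.** *Fix $M>0$. Under either target rule and for large $T$, there is an event $\mathcal R$ of probability $1-e^{-\Omega(L\log L)}$ on which:*

*(a) $(S_{a,j}-S_{a,i})^2\le(j-i)L\log L$ for all $a$ and $0\le i<j\le ML$;*

*(b) $\sum_a\sum_{k\le ML}\xi_{a,k}\le L\log L$;*

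*(c) in a good round, every arm with $k=N_{a,t}\le ML$ has $r_{a,t}\le\ell_{a,k}+L^{4/5}$;*

*(d) there are $O(L^{7/4})$ bad rounds.*

*Proof.* Part (a) follows from (1) and a union bound, since the drift contributes at most $\Delta_{\max}\sqrt{(j-i)ML}$. Part (b) fails with probability at most $2^{KML}e^{-(L\log L)/2}$ by Chernoff's bound.

For (c), consider the event that $Z_a>m_t$ and $Z_b\le m_t$ for all $b\ne a$. It gives
$$p_{a,t}\ge2^{1-K}\bar\Phi(z),\qquad z=\sqrt k\,(m_t-\hat\mu_{a,t}).\tag{14}$$
In a good round, $0\le z\le\sqrt{2\ell_{a,k}}+\sqrt M\,L^{1/4}$. By (a), $2\ell_{a,k}\le L\log L$. So (1) gives $r_{a,t}\le\ell_{a,k}+O(L^{3/4}\sqrt{\log L})$.

For (d), call an arm attaining $m_t$ the leader. By (14), and since $q_t\le1-1/e$, each round pulls the leader with probability at least $c_0=2^{-K}/e$. Let $I$ be the number of bad rounds and $I'$ the number of them that pull the leader. Iterated conditioning gives $\mathbb E\,e^{c_0I/2-I'}\le1$.

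Except with probability $K(T+1)e^{-L^{5/4}/2}$, no running average of at least $L^{7/4}$ public rewards exceeds $\mu_1+L^{-1/4}$. In that case the leader of a bad round has count below $L^{7/4}$, so $I'\le KL^{7/4}$. By Markov's inequality, the probability that $I'\le KL^{7/4}$ and $I\ge4KL^{7/4}/c_0$ is at most $e^{-KL^{7/4}}$. $\blacksquare$

For $n\le ML$, define
$$W_{a,n}=\sum_{k\le n}\ell_{a,k}\xi_{a,k},\qquad R_{a,n}=\max_{1\le k\le n}\frac{(S_{a,k}-k\Delta_a)^2}{2k}.$$
By (1), $\mathbb P(R_{a,n}\ge z)\le2ne^{-z}$. On $\mathcal R$, (13) and Lemma 4 give, uniformly in $n\le ML$,
$$\epsilon\cdot\#\{t:\ \text{the target is }a,\ N_{a,t}\le n\}\le W_{a,n}+o(L^2).\tag{15}$$

### A.5 Proof of Theorem 2

The bounds (5) and the properties (P1)–(P3) used below are proved in Appendix B.

**Upper Bound on the Exponent.** Let $a$ be an arm with $\Delta_a=\Delta_{\max}$. By (P1) and (P2), we can choose $(u,y,\rho)$ with $y$ positive, $W>1$, and $C$ arbitrarily close to $\mathcal E(\Delta_a,d)$. Choose $\delta\in(0,\min\{u,1\})$ with $\int_\delta^ug_y\rho>1$. Apply Lemma 2 with $y_a=y$ and with the zero-cost profiles $\Delta_cs$ on $[0,1]$ for the other arms. Let $n=\lfloor uL\rfloor$.

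On $F$, whenever arm $a$ has count $k\in[\delta L,n]$, (3) bounds its pull probability by $1-e^{-h_k}$. Here the $h_k$ are deterministic and, uniformly in $k$,
$$h_k=(1+o(1))\frac{\epsilon}{Lg_y(k/L)}.$$
Compare the count with a chain that leaves each such $k$ with exactly this probability, and leaves each smaller $k$ at once. Drive both by common uniform variables. The count cannot overtake the chain while the chain is at most $n$. The holding times of the chain have the law of $\lceil\xi_k/h_k\rceil$, for independent exponentials $\xi_k$ with mean 1. Hence
$$\mathbb P(N_a\le n\mid F,Y)\ge\mathbb P\Big(\sum_{\delta L\le k\le n}\xi_k/h_k>T\Big).$$

Let $\mathbb Q$ make $\xi_k$ exponential with mean $\rho(k/L)$. By Chebyshev's inequality, $T^{-1}\sum_k\xi_k/h_k$ converges in $\mathbb Q$-probability to $\int_\delta^ug_y\rho>1$. Also,
$$d_{KL}(\mathbb Q,\mathbb P)=\sum_k\psi(\rho(k/L))\le L\int_0^u\psi(\rho)+o(L).$$
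By (7) and Lemma 2,
$$\mathbb P(N_a\le n\mid Y)\ge\exp\Big(-L\Big[J_{\Delta_a}(y)+\int_0^u\psi(\rho)\Big]-o(L)\Big).$$
Apply Lemma 3(i) with $b=1$, $x_a=d$, $x_b=0$, $n_a=n$ and $n_b=T+1$. This gives $\overline E\le C$.

**Lower Bound on the Exponent.** Let $K=2$, write $\mathcal E=\mathcal E(\Delta_2,d)$, and use the least-pulled rule. Apply Lemma 4 with $M=4\mathcal E/d^2$. If both final counts exceed $ML$, then (2) bounds the error by $e^{-\mathcal EL}$.

Otherwise, some arm $a$ has $N_a=n\le ML$. The other count is $T+2-n$, so (2) bounds the error by $e^{-nd^2/2+O(1)}$. The other arm can be the target only while both counts are at most $n$, which holds in at most $2n$ rounds. On $\mathcal R$, (15) therefore gives $W_{a,n}\ge(1-o(1))L^2$. There are $O(L)$ pairs $(a,n)$, so it suffices to prove, uniformly in $a$ and $n\le ML$, that
$$\mathbb P\big(\mathcal R,\ W_{a,n}\ge(1-o(1))L^2\big)\le\exp\big(-\mathcal EL+nd^2/2+o(L)\big).\tag{16}$$

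We drop the index $a$ from $S$, $\ell$ and $\xi$, and build a feasible point of (4) from the sample. Let $k_0=\min\{n,\lceil L^{2/3}\rceil\}$. Cut $(0,k_0]$ into unit blocks. Cut $(k_0,n]$ into $O(L^{2/3})$ *long* blocks, with integer endpoints and length at most $L^{1/3}$. Let $y$ interpolate $S$ linearly between block endpoints. Let $\rho=1$ on $[0,k_0]$, and on each long block let $\rho$ be the average of its $\xi_k$. Set
$$Z=J_{\Delta_a}(y)+\int_0^n\psi(\rho)+\sum_{k\le k_0}\xi_k.$$

The variable $Z$ is a sum of $O(L^{2/3})$ independent terms. Each is half a squared standard normal, or a single $\xi_k$, or $j\psi(\bar\xi)$ for an average $\bar\xi$ of $j$ exponentials. By Chernoff's bound, each has tail at most $2e^{-z}$. So (8) gives
$$\mathbb P(Z\ge z)\le e^{-z+o(L)}\quad\text{uniformly for }z\le\mathcal EL.\tag{17}$$

Let $k$ and $s$ lie in the same long block. Then $s\ge L^{2/3}$ and $|k/s-1|\le L^{-1/3}$. On $\mathcal R$, Lemma 4(a) gives $|y(s)-S_k|\le L^{2/3}\sqrt{\log L}$ and $|S_k|/\sqrt k\le\sqrt{L\log L}$. Therefore
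$$\Big|\frac{y(s)}{\sqrt s}-\frac{S_k}{\sqrt k}\Big|\le2L^{1/3}\sqrt{\log L},\qquad |g_y(s)-\ell_k|=O(L^{5/6}\log L).$$
For $k\le k_0$ we have $\ell_k=g_y(k)$ exactly. Using Lemma 4(b),
$$W_{a,n}\le\int_0^ng_y\rho+\sum_{k\le k_0}g_y(k)\xi_k+O(L^{11/6}\log^2L).\tag{18}$$

For $0<\gamma<1$, add $\xi_k/\gamma$ to $\rho$ on $(k-\gamma,k]$, for each $k\le k_0$. Since $\psi(1+x)\le x$ for $x\ge0$, the resulting point of (4), with $u=n$ and drift $\Delta_a$, has $C\le nd^2/2+Z$. As $\gamma\to0$, its value of $W$ tends to the sum of the first two terms on the right of (18). By (P3), $C\ge\mathcal E\sqrt W$ for either arm $a$. On the event in (16), we conclude that
$$nd^2/2+Z\ge(1-o(1))\,\mathcal EL.$$
Now (17) gives (16). All bounds are uniform over $\Theta_d$. $\blacksquare$

### A.6 Proof of Theorem 3

**Upper Bound on the Exponent.** We have $G_d\le d^2/(d^2+\Delta_{\max}^2)$, so Theorem 1 gives $\overline E\le2\min\{1,d/\Delta_{\max}\}$. Theorem 2 gives $\overline E\le2d$. It remains to prove $\overline E\le4d^2/\|\Delta\|$.

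Fix $u>2/\|\Delta\|$, and choose $\delta>0$ such that $I=\|\Delta\|^2(u^2-\delta^2)/4>1$. Apply Lemma 2 with $y_a(s)=\Delta_as$ on $[0,u]$ for all $a\ne1$, so that $J=0$. Let $n=\lfloor uL\rfloor$.

Charge $g_{y_a}(k/L)$ whenever an arm $a\ne1$ is pulled at a count $k\in[\delta L,n]$. By (3), the expected total charge given $F$ and $Y$ is at most $(1+o(1))L$. If $N_a>n$ for all $a\ne1$, the total charge is $(I+o(1))L$. By Markov's inequality, some $a\ne1$ has $N_a\le n$ with conditional probability at least $1-1/I-o(1)$.

Take $\theta=(d,0,\dots,0)$. Some fixed $a\ne1$ then has $\mathbb P_\theta(N_a\le n)\ge e^{-o(L)}$. If at least half of this probability has $\hat a\ne1$, the error at $\theta$ is $e^{-o(L)}$ and we are done. Otherwise, the event $B=\{N_a\le n,\ \hat a=1\}$ has $\mathbb P_\theta(B)\ge e^{-o(L)}$.

Obtain $\theta'\in\Theta_d$ from $\theta$ by raising coordinate $a$ to $2d$. Under $\theta'$, the event $B$ is an error, and it involves only the first $n$ private rewards of arm $a$. For $q>1$, Hölder's inequality applied to their likelihood ratio gives
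$$\mathbb P_\theta(B)\le\mathbb P_{\theta'}(B)^{1-1/q}\,e^{2(q-1)nd^2}.$$
Hence $\mathbb P_{\theta'}(B)\ge e^{-2qnd^2-o(L)}$, and $\overline E\le2qud^2$. Let $q\downarrow1$ and $u\downarrow2/\|\Delta\|$.

**Lower Bound on the Exponent.** Use the least-pulled rule. Let $c=H/8$, $M=4c/d^2$ and $n=\lfloor ML\rfloor$. If all final counts exceed $n$, then (2) bounds the error by $Ke^{-cL}$. Otherwise, the target has count at most $n$ in every round. On $\mathcal R$, summing (15) over the arms then gives
$$\sum_aW_{a,n}\ge(1-o(1))L^2.\tag{19}$$

Let $V_a=\max\{0,\frac12\sum_{k\le n}\xi_{a,k}-n\}$. For $z>0$, Chernoff's bound gives $\mathbb P(V_a\ge z)\le2^ne^{-n-z}\le e^{-z}$. Set $Z=\sum_a(R_{a,n}+V_a)$. By (8), $\mathbb P(Z>cL)\le e^{-cL+o(L)}$.

For $k\le n$ we have $\ell_{a,k}\le n\Delta_a^2+2R_{a,n}$. Therefore
$$\sum_aW_{a,n}\le\sum_a(n\Delta_a^2+2R_{a,n})(2n+2V_a)\le2n^2\|\Delta\|^2+2n\Delta_{\max}^2Z+4nZ+Z^2.$$
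If $Z\le cL$, the right side is at most
$$c^2L^2\Big(\frac{32\|\Delta\|^2}{d^4}+\frac{8\Delta_{\max}^2}{d^2}+\frac{16}{d^2}+1\Big)\le\frac{57}{64}L^2.$$
This contradicts (19) for large $T$. The error is thus at most $e^{-cL+o(L)}$, uniformly over $\Theta_d$. $\blacksquare$

### A.7 Proof of Theorem 4

Let $n=\lceil\kappa L\rceil$ and $V=\sum_c\sum_{k\le n}\xi_{c,k}$. Apply Lemma 4 with $M=\kappa+1$. Fix arms $a\ne b$ and a number $x\ge d$. Write $G=G_{ab}(x)$ and
$$\Psi=\frac{x^2}{2(1/N_a+1/N_b)}=\frac{N_ax_a^2+N_bx_b^2}2,\qquad x_a=\frac{xN_b}{N_a+N_b},\quad x_b=x-x_a.$$
In view of (2), we bound $\mathbb E\,e^{-\Psi}$. Let
$$\mathcal A=\mathcal R\cap\{\Psi<\kappa\eta^2x^2L/2\}.$$
The complement of $\mathcal A$ contributes at most $e^{-\kappa\eta^2d^2L/2}+\mathbb P(\mathcal R^c)$. We now work on $\mathcal A$.

Call an arm *unfinished* if its final count is below $n$. A finished arm $c\in\{a,b\}$ must have $x_c<\eta x$. Since $\eta\le1/2$, the set $U$ of unfinished arms in $\{a,b\}$ is nonempty. We claim that
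$$\sum_{c\in U}f_c(x_c)\ge(1-\eta)^2G.\tag{20}$$
If $U=\{a,b\}$, this follows from the definition of $G$. If $U=\{c\}$, then $x_c\ge(1-\eta)x$, so $f_c(x_c)\ge(1-\eta)^2f_c(x)\ge(1-\eta)^2G$.

Since $U$ is nonempty, every round has a target. Let $\Lambda$ be the largest price of a target in a good round. By (13) and Lemma 4(d), $\Lambda V\ge(1-o(1))L^2$. Set $\Lambda'=\Lambda-L^{4/5}$. Lemma 4(b) then gives
$$\Lambda'V\ge(1-o(1))L^2.\tag{21}$$

Each $c\in U$ was eligible in the round where $\Lambda$ was attained. The rule chose the cheapest eligible arm, so the price of $c$ in that round was at least $\Lambda$. By Lemma 4(c), $\ell_{c,k}\ge\Lambda'$ for some $k\le N_c$. Applying (9) with $v=S_{c,k}/k$,
$$R_{c,n}+\frac{N_cx_c^2}2\ge\frac k2\big[(v-\Delta_c)^2+x_c^2\big]\ge\ell_{c,k}f_c(x_c)\ge\Lambda'f_c(x_c).$$
Sum over $c\in U$, and use (20), the arithmetic-geometric mean inequality and (21). On $\mathcal A$ we obtain
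$$\Psi+R_{a,n}+R_{b,n}+(1-\eta)V\ge(1-\eta)^2G\Lambda'+(1-\eta)V\ge2(1-2\eta)\sqrt G\,L-o(L).$$

Since $e^{-\Psi}\le e^{-(1-1/L)\Psi}$ and the clocks are independent of $X$, it follows that
$$\mathbb E[e^{-\Psi}\mathbf 1_{\mathcal A}]\le e^{-2(1-2\eta)\sqrt GL+o(L)}\ \mathbb E\,e^{(1-1/L)(R_{a,n}+R_{b,n})}\ \mathbb E\,e^{(1-\eta)V}.$$
By (8), the first expectation on the right is at most $(2nL)^2$. The second equals $\eta^{-Kn}$.

Take $a=a^*$ and $x=\theta_{a^*}-\theta_b$, and sum over $b$. This proves (6). Taking $x=d$ and summing over all pairs gives the uniform bound, since the law of the counts does not depend on $\theta$.

For (i), take $\kappa=4\sqrt{G_d}/(\eta d)^2$. The first term of (6) then equals $2\sqrt{G_d}$, and $K\kappa=4\eta\sqrt{G_d}$. This gives the lower bound, and Theorem 1 gives the upper bound. As $d\to\infty$, we have $\eta\to0$ and $G_d\ge\min_af_a(d/2)\to1$.

For (ii), the normalized gap $d$ is proportional to $1/\sigma$, while $G(\theta)$ does not depend on $\sigma$. With $\kappa=\sigma$ and $\eta$ fixed, (6) tends to $2(1-2\eta)\sqrt{G(\theta)}$. Let $\eta\to0$. Theorem 1(ii) gives the matching bound. $\blacksquare$

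## B Properties of Problem (4)

**(P1) Scaling.** For $c>0$, replace $(u,y,\rho)$ by $(cu,\ cy(\cdot/c),\ \rho(\cdot/c))$. This multiplies $C$ by $c$ and $W$ by $c^2$. So $W$ can be set to any positive value without changing $C/\sqrt W$.

**(P2) Positive profiles suffice when $\Delta>0$.** Replace $y'$ by $\max\{|y'|,\Delta\}$. The new profile is positive and dominates $|y|$, and $J_\Delta$ does not increase.

**(P3) $\mathcal E(0,d)\ge\mathcal E(\Delta,d)$.** Replace $y'$ by $|y'|+\Delta$. The new profile dominates $|y|$, and its cost $J_\Delta$ equals $J_0(y)$.

**Upper bound in (5).** Take $u=1$, $\rho=1$ and $y(s)=vs$, with $v=\sqrt{\Delta^2+d^2}$. Then $C=v(v-\Delta)$ and $W=v^2/4$. Hence
$$\mathcal E(\Delta,d)\le2(v-\Delta)=\frac{2d^2}{v+\Delta}<\frac{d^2}\Delta.$$

**Lower bound in (5).** Fix $x\in[0,d]$. Set $\eta=e^{-(d^2-x^2)/2}$ and $f=x^2/(x^2+\Delta^2)$. For a feasible point, let $\lambda=\sup_sg_y(s)$ and $V=\int_0^u\rho$, so that $W\le\lambda V$.

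The inequality $\psi(\eta\rho)\ge0$ gives $\psi(\rho)\ge(1-\eta)\rho-(d^2-x^2)/2$. For every $s\in(0,u]$, Jensen's inequality and (9) give
$$\frac{ux^2}2+J_\Delta(y)\ge\frac s2\Big[\Big(\frac{y(s)}s-\Delta\Big)^2+x^2\Big]\ge f\,g_y(s).$$
Therefore
$$C\ge f\lambda+(1-\eta)V\ge2\sqrt{(1-\eta)f\,W},$$
which is the claimed bound. $\blacksquare$
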